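\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{tikz}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\ALCH}{\mathcal{ALCH}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hex}{\mathbb{H}}
\newcommand{\Var}{\mathsf{V}}
\newcommand{\Si}{\mathsf{Si}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\Dia}{\Diamond}
\newcommand{\arr}{\longrightarrow}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\EXP}{\textsc{ExpTime}}

\begin{document}
\title{Reasoning in the Description Logics $\ALC$ and $\ALCH$ over Finite Ortholattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Category-theoretical semantics presents a description logic as a list of separate laws.
Sublogics with cheaper reasoning have been obtained by deleting the law through which
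existential and universal restrictions interact. We keep the laws for restrictions and weaken
the propositional laws instead, to those valid in a fixed nontrivial finite ortholattice $M$.
For $\ALCH$ with general TBoxes we prove a dichotomy: subsumption is \EXP-complete if $M$ is
orthomodular, and undecidable otherwise. When $M$ is the six-element hexagon, subsumption is
undecidable already for $\ALC$ with one role, although the unsatisfiable concepts are exactly
the classical ones. If the interaction law is deleted, subsumption is \EXP-complete for every
nontrivial finite $M$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Description Logic (DL) $\ALC$ and its extension $\ALCH$ with role inclusions lie at the
core of the ontology language OWL. In both, reasoning with general TBoxes is
\EXP-complete~\cite{bhls}. Brieulle, Le Duc and Vaillant~\cite{blv} describe the semantics of
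$\ALC$ by a category in which concepts are objects and subsumptions are arrows. Laws that
cannot be separated under set-theoretical semantics then become individual requirements on
arrows. Two of them are
\begin{enumerate}
\item[(i)] \emph{distributivity}: $C\sqcap(D\sqcup E)\arr(C\sqcap D)\sqcup(C\sqcap E)$;
\item[(ii)] \emph{interaction}: $\exists R.C\sqcap\forall R.D\arr\exists R.(C\sqcap D)$.
\end{enumerate}
To lower the cost of reasoning, the authors of~\cite{blv} give up (ii), and Le Duc and
Brieulle~\cite{lb} give up both laws.

We ask what happens if the laws for restrictions, including (ii), are kept and distributivity
is weakened only slightly. A natural way to do this is to fix a finite ortholattice $M$ with at
least two elements and to admit just the propositional laws that hold in $M$. We call the
resulting logics $\ALC(M)$ and $\ALCH(M)$. The two-element Boolean algebra gives back $\ALC$
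and $\ALCH$, and any other choice gives sound approximations of them. For each $M$, subsumption
without roles is in coNP, and none of the laws nests one restriction inside another. One would
therefore expect these logics to be no harder than $\ALC$. We prove the following.
\begin{enumerate}
\item If $M$ is orthomodular, subsumption in $\ALC(M)$ and in $\ALCH(M)$ is \EXP-complete
(Theorem~\ref{thm:oml}).
\item If $M$ is not orthomodular, subsumption in $\ALCH(M)$ is undecidable
(Theorem~\ref{thm:undec}).
\item If $M$ is not Boolean but gives the value $1$ to every classical tautology, subsumption
is undecidable already in $\ALC(M)$ with one role (Theorem~\ref{thm:undec}). Yet a concept is
unsatisfiable in this logic iff it is unsatisfiable in $\ALC$ (Lemma~\ref{lem:glivenko}).
\item If (ii) is removed and the other laws are kept, subsumption is \EXP-complete for every
$M$ (Theorem~\ref{thm:minus}).
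\end{enumerate}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.8]
\node (b) at (0,0) {$0$};
\node (l1) at (-1.3,0.9) {$e_1$};
\node (l2) at (-1.3,2.1) {$\neg e_2$};
\node (r1) at (1.3,0.9) {$e_2$};
\node (r2) at (1.3,2.1) {$\neg e_1$};
\node (t) at (0,3) {$1$};
\draw (b)--(l1)--(l2)--(t)--(r2)--(r1)--(b);
\end{tikzpicture}
\caption{The hexagon $\Hex$}\label{fig:hex}
\end{figure}

The third statement applies to the hexagon $\Hex$ of Figure~\ref{fig:hex}, whose laws are a
minimal weakening of the Boolean ones. Thus the loss of a very small part of distributivity can
destroy decidability, and the fourth statement shows that interaction is the cause. The next
example indicates how this happens.

\begin{example}\label{ex:intro}
Consider the TBox
\begin{center}
\begin{tabular}{l}
$\mathsf{Bistro}\sqsubseteq\exists\mathsf{serves}.\mathsf{Soup}\sqcup
 \exists\mathsf{serves}.\mathsf{Salad}$\\
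$\mathsf{Bistro}\sqsubseteq\forall\mathsf{serves}.\mathsf{Vegan}$
\end{tabular}
\end{center}
Monotonicity and (ii) yield
$\mathsf{Bistro}\arr\exists\mathsf{serves}.(\mathsf{Vegan}\sqcap(\mathsf{Soup}\sqcup\mathsf{Salad}))$.
Classically, this restriction needs no new witness, because the soup or the salad will do. Now
give $\mathsf{Soup}$, $\mathsf{Salad}$ and $\mathsf{Vegan}$ the values $e_1$, $e_2$ and
$\neg e_2$ in $\Hex$. The filler gets the value $\neg e_2$, and this drops to $e_1$ or to $0$
when either dish is given the value $0$. The filler therefore describes something that depends
on the soup and the salad \emph{together}. Law (ii) creates such pairs again at each further
step along a role, so a TBox can compare two different role paths of the same length.
\end{example}

After discussing related work in Section~\ref{sec:related}, we fix notation in
Section~\ref{sec:syntax} and define the logics in Section~\ref{sec:cat}.
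Section~\ref{sec:oml} gives the decision procedure. Its key step is that orthomodularity lets
law (ii) pass to quotients. Section~\ref{sec:undec} develops Example~\ref{ex:intro} into a
reduction from the domino problem.

\section{Related Work}\label{sec:related}

The closest works are~\cite{blv}, which proposes a polynomial-space algorithm for a sublogic of
$\ALC$ without (ii), and~\cite{lb}, which derives a tractable logic from $\mathcal{SH}$. Van
der Berg et al.~\cite{leALC} study a negation-free DL over arbitrary lattices, also without
(ii). They decide consistency in polynomial time for acyclic, completely unravelled TBoxes.
Law (ii) is an axiom of Dunn's positive modal logic~\cite{dunn}, and Bezhanishvili et
al.~\cite{bdgm} develop a semantics for it over arbitrary lattices. Modal ortholattices are
used by Holliday and Mandelkern~\cite{hm}. We know of no earlier classification of
decidability for law (ii) over the laws of a finite ortholattice.

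Two known results point towards decidability. Lewis~\cite{lewis} showed that a modal logic over
classical propositional logic is decidable if it has finitely many axioms and none of them
nests modalities. Borgwardt and Pe\~naloza~\cite{bp} showed that fuzzy $\ALC$ over a finite
residuated De Morgan lattice stays in \EXP. In their semantics the truth values at different
individuals vary independently, whereas our undecidability proof exploits algebras in which
they are linked. On the negative side, the word problem for modular ortholattices is
unsolvable (see~\cite{hr}). There the propositional part is itself undecidable, which cannot
happen over a finite $M$.

We borrow several ideas. Pavi\v{c}i\'c and Megill~\cite{pm} observed that the hexagon validates
all classical tautologies. Our algorithm is a type elimination in the style of
Pratt~\cite{pratt}. Encoding an undecidable problem by two agents who cannot see each other's
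input goes back to Peterson and Reif~\cite{pr79} and to Pnueli and Rosner~\cite{pr90}. Finally,
Lemma~\ref{lem:gap} is a variant of the combinatorial gap theorem of Barto and
Kozik~\cite{bk}; see also~\cite{grs}. We include a short proof of the variant we need.

\section{Syntax of $\ALCH$ and ortholattices}\label{sec:syntax}

\begin{definition}[Syntax and set-theoretical semantics]
\emph{Concepts} are built from concept names, $\top$ and $\bot$ with the constructors
$C\sqcap D$, $C\sqcup D$, $\neg C$, $\exists R.C$ and $\forall R.C$, where $R$ is a role name.
An $\ALCH$ \emph{ontology} $\Ont$ is a finite set of general concept inclusions (GCIs)
$C\sqsubseteq D$ and role inclusions $R\sqsubseteq R'$. It is an $\ALC$ ontology if it has no
role inclusion. We write $\Ont\models C\sqsubseteq D$ if $C^{\mathcal I}\subseteq D^{\mathcal I}$
in every set-theoretical model $\mathcal I$ of $\Ont$ in the usual sense~\cite{bhls}.
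\end{definition}

\begin{definition}[Ortholattices]
An \emph{ortholattice} is a bounded lattice with an order-reversing map $\neg$ such that
$\neg\neg x=x$, $x\wedge\neg x=0$ and $x\vee\neg x=1$. It is \emph{orthomodular} if
\begin{equation}\label{eq:om}
x\le y\ \Longrightarrow\ y\wedge(\neg y\vee x)=x .
\end{equation}
It is \emph{weakly Boolean} if every classical tautology in $\wedge,\vee,\neg,0,1$ takes the
value $1$ under every assignment in it.
\end{definition}

Throughout the paper, $M$ is a fixed finite ortholattice with at least two elements. We write
$\Var(M)$ for the variety of all ortholattices that satisfy the identities of $M$. It contains
all Boolean algebras. We let $\Si(M)$ contain one copy of each subdirectly irreducible member
of $\Var(M)$. We use three standard facts.
\begin{enumerate}
\item[(F1)] Every member of $\Si(M)$ is a quotient of a subalgebra of $M$, so it has at most
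$|M|$ elements and $\Si(M)$ is finite. If $L\in\Var(M)$ and $x\not\le y$ in $L$, some
homomorphism $z$ from $L$ onto a member of $\Si(M)$ has $z(x)\not\le z(y)$. These are the
theorems of J\'onsson and Birkhoff~\cite{bs}.
\item[(F2)] An ortholattice that is not orthomodular has a subalgebra isomorphic to
$\Hex$~\cite{kalmbach}.
\item[(F3)] A finite orthomodular lattice is a direct product of simple, and hence subdirectly
irreducible, ortholattices~\cite{kalmbach}.
\end{enumerate}

For $i\in\{1,2\}$ define $h_i:\Hex\to\{0,1\}$ by $h_i(x)=1$ iff $e_i\le x$. Both maps are
homomorphisms, and $h_1(x)=h_2(x)=1$ only for $x=1$. Hence $\Hex$ is weakly Boolean. Its proper
subalgebras and quotients are Boolean, so by (F1) no variety lies strictly between the Boolean
algebras and $\Var(\Hex)$. Note also that a weakly Boolean orthomodular lattice is Boolean:
apply (\ref{eq:om}) to the two sides $x\le y$ of the distributive law, for which
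$\neg y\vee x=1$.

\section{Category-theoretical semantics over a finite ortholattice}\label{sec:cat}

In~\cite{blv}, $\neg C$ is the greatest object disjoint from $C$. When all concepts are
available as objects, this requirement must be relaxed together with distributivity. The reason
is the following observation, which goes back to Huntington~\cite{huntington}.

\begin{lemma}
An ortholattice in which $x\wedge y=0$ implies $y\le\neg x$ is distributive.
\end{lemma}
\begin{proof}
Let $w=(a\wedge b)\vee(a\wedge c)$ and $x=a\wedge\neg w$. Then $x\wedge b=x\wedge c=0$, so
$b\vee c\le\neg x$. Hence $\neg w\wedge a\wedge(b\vee c)=0$, which gives
$a\wedge(b\vee c)\le w$. \qed
\end{proof}

We therefore treat negation as an orthocomplement, which retains double negation,
contraposition and De Morgan's laws. For restrictions, we take as primitive the properties
that~\cite{blv} establishes with the help of role objects.

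\begin{definition}[Ontology category over $M$]\label{def:cat}
The category $\mathscr C_M\tuple{\Ont}$ has all concepts as objects and at most one arrow from
one object to another. Its arrows form the smallest collection with the following properties.
\begin{enumerate}
\item There is an arrow $C\arr D$ for each GCI $C\sqsubseteq D$ of $\Ont$, and an arrow
$\exists R.C\arr\exists R'.C$ for each $R\sqsubseteq R'$ of $\Ont$ and each concept $C$.
\item $C\sqcap D$ is a product and $C\sqcup D$ a coproduct of $C$ and $D$. If $C\arr D$ then
$\neg D\arr\neg C$.
\item If an inequality $s\le t$ between ortholattice terms holds in $M$ under all assignments,
then $s(C_1,\dots,C_n)\arr t(C_1,\dots,C_n)$ for all concepts $C_1,\dots,C_n$.
\item For all $R$, $C$ and $D$,
\begin{align}
&C\arr D\ \Longrightarrow\ \exists R.C\arr\exists R.D\label{eq:mono}\\
&\exists R.\bot\arr\bot,\qquad \exists R.(C\sqcup D)\arr\exists R.C\sqcup\exists R.D
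 \label{eq:add}\\
&\forall R.C\rightleftarrows\neg\exists R.\neg C\label{eq:dual}\\
&\exists R.C\sqcap\forall R.D\arr\exists R.(C\sqcap D)\label{eq:int}
\end{align}
\end{enumerate}
\emph{Subsumption in $\ALCH(M)$} asks, given $\Ont$, $C$ and $D$, whether
$\mathscr C_M\tuple{\Ont}$ has an arrow $C\arr D$. A concept $C$ is \emph{unsatisfiable} if there
is an arrow $C\arr\bot$. The logic $\ALC(M)$ is the restriction to $\ALC$ ontologies, and
$\ALCH^-(M)$ is obtained by omitting Property~(\ref{eq:int}).
\end{definition}

By Baker's finite basis theorem~\cite{bs}, finitely many inequalities suffice in item~3. To show
that an arrow is absent, we use algebraic models.

\begin{definition}[Models over $M$]\label{def:model}
A map $d:K\to N$ between ortholattices is \emph{additive} if $d(0)=0$ and
$d(x\vee y)=d(x)\vee d(y)$. It is an \emph{$\exists$-map} if in addition
\begin{equation}\label{eq:emap}
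d(x)\wedge\neg d(\neg y)\le d(x\wedge y)\qquad\text{for all }x,y\in K .
\end{equation}
An \emph{$M$-structure} consists of some $L\in\Var(M)$, an element of $L$ for each concept
name, and an $\exists$-map $\Dia_R:L\to L$ for each role name. Concepts are evaluated in $L$ by
reading $\exists R$ as $\Dia_R$ and $\forall R$ as $\Box_R=\neg\Dia_R\neg$. We identify a
concept with its value. The structure is an \emph{$M$-model} of $\Ont$ if $C\le D$ for each GCI
$C\sqsubseteq D$, and $\Dia_R\le\Dia_{R'}$ pointwise for each $R\sqsubseteq R'$.
\end{definition}

\begin{lemma}[Arrows and models]\label{lem:models}
$\mathscr C_M\tuple{\Ont}$ has an arrow $C\arr D$ iff $C\le D$ in every $M$-model of $\Ont$. The
same holds for $\ALCH^-(M)$ with additive maps in place of $\exists$-maps.
\end{lemma}
\begin{proof}
``$\Longrightarrow$''. In an $M$-model, the preorder $\le$ on concepts has all the properties of
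Definition~\ref{def:cat}.

\noindent``$\Longleftarrow$''. By item~2, (\ref{eq:mono}) and (\ref{eq:dual}), all constructors
respect isomorphism of objects. By items~2 and~3, the isomorphism classes form a member of
$\Var(M)$ ordered by the arrows. By items~1 and~4 it is an $M$-model of $\Ont$ in which each
concept evaluates to its own class. \qed
\end{proof}

In particular, by (F1), a subsumption without roles can be refuted by guessing an assignment in
a member of $\Si(M)$. Also, the subsets of a set-theoretical model form an $M$-model, so an
arrow $C\arr D$ always implies $\Ont\models C\sqsubseteq D$. For weakly Boolean $M$ there is a
partial converse.

\begin{lemma}[Unsatisfiability]\label{lem:glivenko}
Let $M$ be weakly Boolean. Then $\mathscr C_M\tuple{\Ont}$ has an arrow $C\arr\bot$ iff
$\Ont\models C\sqsubseteq\bot$.
\end{lemma}
\begin{proof}
Only ``$\Longleftarrow$'' remains. Take an $M$-model $L$ of $\Ont$ with $C\ne0$. If equations
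$t_1=\dots=t_n=0$ imply $t=0$ in the two-element algebra, they do so in $L$, because
$\neg t\vee t_1\vee\dots\vee t_n$ is a tautology. Hence the relation
\[
x\approx y\quad\text{iff}\quad x\wedge\neg y=0\text{ and }y\wedge\neg x=0
\]
is an ortholattice congruence with Boolean quotient. The class of $0$ is $\{0\}$. If
$x\wedge\neg y=0$, then $\Dia_Rx\wedge\neg\Dia_Ry\le\Dia_R(x\wedge\neg y)=0$ by
(\ref{eq:emap}), so $\approx$ respects each $\Dia_R$. Thus $L/{\approx}$ is a Boolean algebra
with additive operators that satisfies $\Ont$ and has $C\ne0$. By the J\'onsson--Tarski
representation~\cite{jt}, its ultrafilters form a set-theoretical model of $\Ont$ in which $C$
is nonempty. \qed
\end{proof}

\begin{example}
Let $E=C\sqcap(\neg C\sqcup D)$ for concept names $C$ and $D$. By Lemma~\ref{lem:glivenko},
$\mathscr C_\Hex\tuple{\emptyset}$ has an arrow $E\sqcap\neg D\arr\bot$. It has no arrow
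$E\arr D$, as the values $C=\neg e_2$ and $D=e_1$ show. The usual reduction of subsumption to
unsatisfiability therefore fails in $\ALC(\Hex)$.
\end{example}

\section{Reasoning in the orthomodular case}\label{sec:oml}

Our algorithm looks for a model that is a direct product of members of $\Si(M)$, in which each
factor depends on only linearly many others. Two lemmas allow us to extract such a model from
an arbitrary one. The first moves an $\exists$-map to a quotient of its domain.

\begin{lemma}[Quotients]\label{lem:quot}
Let $\pi:L\to K$ be a surjective homomorphism of ortholattices and let $d:L\to N$ be additive,
with $N$ finite. Then
\[
d^\pi(\xi)=\min\{d(x)\mid\pi(x)=\xi\}
\]
defines an additive map $K\to N$. If $L$ is orthomodular and $d$ is an $\exists$-map, then
$d^\pi$ is an $\exists$-map.
\end{lemma}
\begin{proof}
The minimum exists because the fibres of $\pi$ are closed under $\wedge$, $d$ is monotone and
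$N$ is finite. Clearly $d^\pi(0)=0$. Let $x$ and $y$ attain the minima for $\xi$ and $\eta$. If
$\xi\le\eta$ then $\pi(x\wedge y)=\xi$, so $d^\pi(\xi)\le d(x\wedge y)\le d^\pi(\eta)$. In
general, $d^\pi(\xi\vee\eta)\le d(x\vee y)=d^\pi(\xi)\vee d^\pi(\eta)$. Hence $d^\pi$ is
additive.

To prove (\ref{eq:emap}) for $\xi,\eta\in K$, choose preimages $x_0$, $y$, $c_0$ of $\xi$,
$\eta$, $\xi\wedge\eta$ such that $d(\neg y)=d^\pi(\neg\eta)$ and
$d(c_0)=d^\pi(\xi\wedge\eta)$. Put
\[
p=x_0\wedge y,\qquad c=c_0\wedge p,\qquad x=x_0\wedge(\neg p\vee c).
\]
Since $\pi(c)=\pi(p)$, we have $\pi(x)=\xi$. By (\ref{eq:om}),
$x\wedge y=p\wedge(\neg p\vee c)=c$. Therefore
$d^\pi(\xi)\wedge\neg d^\pi(\neg\eta)\le d(x)\wedge\neg d(\neg y)\le d(c)\le
d^\pi(\xi\wedge\eta)$. \qed
\end{proof}

The second lemma provides small quotients on which a given value of $d$ is not lost.

\begin{lemma}[Separation]\label{lem:sep}
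Let $I$ be a nonempty lattice ideal of $L\in\Var(M)$ and let $c\in L\setminus I$. There is a
homomorphism $h$ from $L$ into a member of $\Si(M)$ such that $h(c)\not\le h(x)$ for all
$x\in I$.
\end{lemma}
\begin{proof}
For $N\in\Si(M)$, the homomorphisms $L\to N$ form a closed subset of the compact space $N^L$.
The disjoint union of these finitely many sets is compact. For $x\in I$, its subset
$U_x=\{h\mid h(c)\not\le h(x)\}$ is closed, and it is nonempty by (F1). Since
$U_{x\vee y}\subseteq U_x\cap U_y$, the sets $U_x$ have a common element. \qed
\end{proof}

Fix an input $\tuple{\Ont,C_0,D_0}$ of size $n$. By (\ref{eq:dual}) we may assume that it
contains no universal restriction. Let $\sub$ be the set of its subconcepts.

\begin{definition}[Types and supports]\label{def:type}
A \emph{type} $\tau$ consists of some $N_\tau\in\Si(M)$ and a map $\tau:\sub\to N_\tau$ that
commutes with $\top,\bot,\sqcap,\sqcup,\neg$ and has $\tau(C)\le\tau(D)$ for each GCI
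$C\sqsubseteq D$ of $\Ont$. A \emph{support} of $\tau$ in a set $\mathbb T$ of types consists of
$\tau_1,\dots,\tau_m\in\mathbb T$ with $0\le m\le n|M|^2$ and, for each role name $R$ of the
input, an $\exists$-map $d_R:N_{\tau_1}\times\dots\times N_{\tau_m}\to N_\tau$ such that
\begin{enumerate}
\item $d_R(\tau_1(C),\dots,\tau_m(C))=\tau(\exists R.C)$ for all $\exists R.C\in\sub$;
\item $d_R\le d_{R'}$ for each $R\sqsubseteq R'$ of $\Ont$.
\end{enumerate}
The set $\mathbb T$ is \emph{self-supporting} if each of its types has a support in $\mathbb T$.
\end{definition}

\begin{lemma}[Soundness and completeness]\label{lem:types}
Let $M$ be orthomodular. Then $\mathscr C_M\tuple{\Ont}$ has no arrow $C_0\arr D_0$ iff some
self-supporting set contains a type $\tau$ with $\tau(C_0)\not\le\tau(D_0)$.
\end{lemma}
\begin{proof}
``$\Longleftarrow$''. Let $\mathbb T$ be such a set and $L=\prod_{\tau\in\mathbb T}N_\tau$.
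Choose a support for each $\tau$ and use it to define
$(\Dia_R\xi)_\tau=d_R(\xi_{\tau_1},\dots,\xi_{\tau_m})$. The map
$\xi\mapsto(\xi_{\tau_1},\dots,\xi_{\tau_m})$ is a homomorphism, so $\Dia_R$ is an
$\exists$-map, and the role inclusions hold. Give each concept name $A\in\sub$ the value
$(\tau(A))_\tau$, and interpret all unused names by $0$. By induction, each $C\in\sub$ has the
value $(\tau(C))_\tau$. We obtain an $M$-model of $\Ont$ with $C_0\not\le D_0$.

\noindent``$\Longrightarrow$''. Take an $M$-model $L$ of $\Ont$ with $C_0\not\le D_0$. Since
orthomodularity can be written as an identity, $L$ is orthomodular. Call a homomorphism from $L$
onto a member of $\Si(M)$ a \emph{point}. Each point $z$ induces the type $C\mapsto z(C)$. Let
$\mathbb T$ be the set of induced types. By (F1), one of them has $\tau(C_0)\not\le\tau(D_0)$.

Let $z:L\to N$ be a point. We construct a support of its type. Each $d_R=z\circ\Dia_R$ is an
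$\exists$-map. For every $\exists R.C\in\sub$ and $y\in N$ with $d_R(C)\not\le y$, the ideal
$\{x\mid d_R(x)\le y\}$ does not contain $C$. Lemma~\ref{lem:sep} gives a homomorphism $h$ with
\begin{equation}\label{eq:sep}
d_R(x)\le y\ \Longrightarrow\ h(x)\ne h(C).
\end{equation}
There are at most $n|M|$ of these homomorphisms. Let $\pi:L\to K$ be their product, viewed as a
map onto its image. By (F3), we may identify $K$ with a product $N_1\times\dots\times N_m$ of
members of $\Si(M)$, where $m\le\log_2|K|\le n|M|^2$. The coordinates of $\pi$ in this product
are points. Let $\tau_1,\dots,\tau_m\in\mathbb T$ be their types.

By Lemma~\ref{lem:quot}, each $d_R^\pi$ is an $\exists$-map, and $d_R\le d_{R'}$ implies
$d_R^\pi\le d_{R'}^\pi$. It remains to check that $y:=d_R^\pi(\pi(C))$ equals $d_R(C)$ for
$\exists R.C\in\sub$. By definition, $y\le d_R(C)$ and $y=d_R(x)$ for some $x$ with
$\pi(x)=\pi(C)$. If $d_R(C)\not\le y$, this $x$ would contradict (\ref{eq:sep}). \qed
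\end{proof}

The algorithm starts from the set of all types and repeatedly deletes a type that has no
support in the current set. It ends with the largest self-supporting set, and it accepts iff
$\tau(C_0)\le\tau(D_0)$ for all remaining types.

\begin{lemma}[Complexity]\label{lem:time}
The algorithm runs in time $2^{O(n^2)}$.
\end{lemma}
\begin{proof}
There are $2^{O(n)}$ types, and hence $2^{O(n)}$ rounds and $2^{O(n^2)}$ sequences
$\tau_1,\dots,\tau_m$. An additive map on $N_{\tau_1}\times\dots\times N_{\tau_m}$ is determined
by its values on the $O(n)$ tuples with a single nonzero coordinate. So there are $2^{O(n^2)}$
candidates for the family $(d_R)_R$. The product has $2^{O(n)}$ elements, so each candidate can
be tested in time $2^{O(n)}$. \qed
\end{proof}

\begin{lemma}[Lower bound]\label{lem:hard}
For every $M$, subsumption in $\ALC(M)$ and in $\ALCH^-(M)$ is \EXP-hard.
\end{lemma}
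\begin{proof}
Subsumption with general TBoxes is \EXP-hard in $\mathcal{FL}_0$, whose constructors are
$\top$, $\sqcap$ and $\forall$~\cite{bbl}. It suffices to show that on such inputs
$\Ont\models C\sqsubseteq D$ implies an arrow $C\arr D$. Take a model $L$ of $\Ont$, with
additive operators, in which $C\not\le D$. Each $\Box_R$ preserves $1$ and $\wedge$. Let
$\mathcal I$ have the filters of $L$ as its domain, let $A^{\mathcal I}=\{F\mid A\in F\}$, and
let the only $R$-successor of $F$ be the filter $\{x\mid\Box_Rx\in F\}$. By induction,
$E^{\mathcal I}=\{F\mid E\in F\}$ for all $\mathcal{FL}_0$ concepts $E$. Thus $\mathcal I$ is a
model of $\Ont$, and the filter generated by $C$ lies in
$C^{\mathcal I}\setminus D^{\mathcal I}$. \qed
\end{proof}

Lemmas~\ref{lem:types}, \ref{lem:time} and~\ref{lem:hard} give one half of the dichotomy.

\begin{theorem}\label{thm:oml}
For every nontrivial finite orthomodular lattice $M$, subsumption in $\ALC(M)$ and in
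$\ALCH(M)$ is \EXP-complete.
\end{theorem}

Without interaction, orthomodularity is not needed.

\begin{theorem}\label{thm:minus}
For every nontrivial finite ortholattice $M$, subsumption in $\ALCH^-(M)$ is \EXP-complete.
\end{theorem}
\begin{proof}
Use additive maps in Definition~\ref{def:type}. Only the direction ``$\Longrightarrow$'' of
Lemma~\ref{lem:types} needs a change. Let points be arbitrary homomorphisms into members of
$\Si(M)$, and let $\tau_1,\dots,\tau_m$ be the types of the homomorphisms in (\ref{eq:sep}).
Then $K$ is a subalgebra of $N_{\tau_1}\times\dots\times N_{\tau_m}$. The map that sends a tuple
to the least element of $K$ above it is additive and fixes $K$. Composing it with the additive
maps $d_R^\pi$ gives a support. Lemmas~\ref{lem:time} and~\ref{lem:hard} complete the
proof. \qed
\end{proof}

\section{Reasoning in the non-orthomodular case}\label{sec:undec}

We reduce from a game in which two players receive one word each and answer without seeing the
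other word. A finite automaton reads both words and judges the answers. In the reduction the
words become role paths, and the automaton runs on the pairs described in
Example~\ref{ex:intro}. A join in $M$ need not equal any one of its terms, so a countermodel
will only provide a short \emph{list} of answers for each word. We first construct games in
which such lists are of no help.

\begin{definition}[Games]\label{def:game}
A \emph{game} $\G$ consists of nonempty finite sets $\Sigma$ of letters and $\Gamma$ of answers,
a complete deterministic finite automaton $\tuple{Q,q_0,\delta}$ over $\Sigma\times\Sigma$, and
a set $\bad(q)\subseteq\Gamma\times\Gamma$ for each $q\in Q$. For words $u,v\in\Sigma^*$ of
equal length, $\delta(q,u,v)$ is the state reached from $q$ by reading them in parallel.
\begin{enumerate}
\item A \emph{strategy} is a map $\sigma:\Sigma^*\to\Gamma$ such that
$(\sigma(u),\sigma(v))\notin\bad(\delta(q_0,u,v))$ whenever $|u|=|v|$.
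\item A \emph{$k$-list strategy} assigns to each word $u$ sets
$\Lambda_1(u),\Lambda_2(u)\subseteq\Gamma$ of size at most $k$ such that
$\Lambda_1(u)\times\Lambda_2(v)\not\subseteq\bad(\delta(q_0,u,v))$ whenever $|u|=|v|$.
\end{enumerate}
\end{definition}

A \emph{domino system} is a nonempty finite set $\Theta$ of tiles with a horizontal and a
vertical compatibility relation. A map $S\to\Theta$ with $S\subseteq\mathbb N^2$ is
\emph{correct} if it puts compatible tiles on adjacent cells of $S$. A \emph{tiling} is acorrect map on $\mathbb N^2$. The existence of a tiling is undecidable~\cite{berger}. By
K\"onig's lemma, a tiling exists iff every square $\{0,\dots,\ell\}^2$ has a correct map. Put
$n_0=0$ and $n_p=2(|\Theta|\,n_{p-1}+1)$.

\begin{lemma}[Lists]\label{lem:gap}
Let $X\subseteq\mathbb N^2$. Suppose that correct maps $f^i_S,g^i_S:S\to\Theta$ are given for
$1\le i\le p$ and all $S\subseteq X$ with $|S|\le n_p$. Suppose also that for all such $S,S'$
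there is an index $i$ for which $f^i_S$ and $g^i_{S'}$ agree on $S\cap S'$. Then $X$ has a
correct map.
\end{lemma}
\begin{proof}
We use induction on $p$. For $p=0$ the hypothesis is false. Let $p>0$, and let $S,S'$ range over
subsets of $X$ of size at most $n_p$. Call a tile $\theta$ \emph{$f$-frequent} at $x\in X$ if
every $W\subseteq X$ with $|W|\le n_{p-1}$ is contained in some $S\ni x$ with $f^p_S(x)=\theta$.
For each tile that is not $f$-frequent at $x$, choose a set $W$ that shows this. Let $W_x$ be
the union of these sets and $\{x\}$. Then $|W_x|\le n_p/2$, and
\begin{equation}\label{eq:freq}
f^p_S(x)\text{ is $f$-frequent at $x$ whenever }S\supseteq W_x .
\end{equation}
So every cell has an $f$-frequent tile. Likewise it has a $g$-frequent tile, defined in the same
way from the maps $g^p_S$.

Suppose that some $x$ has an $f$-frequent tile $\theta$ and a $g$-frequent tile
$\theta'\ne\theta$. For each $W$ of size at most $n_{p-1}$, choose
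$S(W),S'(W)\supseteq W\cup\{x\}$ with $f^p_{S(W)}(x)=\theta$ and $g^p_{S'(W)}(x)=\theta'$. For
any $W$ and $W'$, the index that the hypothesis provides for $S(W)$ and $S'(W')$ is not $p$.
Hence the restrictions to $W$ of $f^i_{S(W)}$ and $g^i_{S'(W)}$, for $i<p$, satisfy the
hypothesis for $p-1$, and we conclude by induction.

Otherwise each $x$ has exactly one $f$-frequent tile $f(x)$. By (\ref{eq:freq}), $f$ agrees at
any two cells $x,y$ with the correct map $f^p_{W_x\cup W_y}$. So $f$ is correct. \qed
\end{proof}

\begin{lemma}[Games from domino systems]\label{lem:game}
From a domino system and $k\ge1$ one can compute a game $\G$ such that
\begin{enumerate}
\item if there is a tiling, then $\G$ has a strategy;
\item if $\G$ has a $k$-list strategy, then there is a tiling.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r=n_{k^2}$, $\Sigma=\{0,1\}^{2r}$ and $\Gamma=\Theta^r$. A word $u$ has $2r$ binary tracks.
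Counting the leading ones on each track gives $2r$ numbers, which we read as cells
$x_1(u),\dots,x_r(u)$. For $t\in\Gamma$ let $u{:}t=\{(x_j(u),t_j)\mid1\le j\le r\}$.

While reading two words, the automaton records which of the $4r$ tracks have contained only ones
so far. It also records the difference between the counts of any two tracks, truncated to
$[-2,2]$. The truncated value can be updated because a nonzero difference never moves back
towards zero. We keep only the reachable states. The state $\delta(q_0,u,v)$ determines all
equalities and adjacencies among the $2r$ cells. We may therefore define
\[
(t,t')\in\bad(\delta(q_0,u,v))\quad\text{iff}\quad
u{:}t\,\cup\,v{:}t'\text{ is not the graph of a correct map.}
\]

A tiling $f$ gives the strategy $\sigma(u)=(f(x_1(u)),\dots,f(x_r(u)))$. Conversely, take a
$k$-list strategy and let $X=\{0,\dots,\ell\}^2$. For each $S\subseteq X$ with $|S|\le r$,
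choose a word $u_S$ of length $\ell$ whose cells include $S$. At least one and at most $k$
answers $t\in\Lambda_1(u_S)$ make $u_S{:}t$ a correct map. List the restrictions of these maps
to $S$ as $f_{S,1},\dots,f_{S,k}$, with repetitions if needed. Obtain $g_{S,1},\dots,g_{S,k}$
from $\Lambda_2(u_S)$ in the same way. For all $S,S'$, some $f_{S,i}$ and some $g_{S',j}$ agree
on $S\cap S'$. Lemma~\ref{lem:gap}, with the $k^2$ pairs $(i,j)$ as indices, gives a correct map
on $X$. Since $\ell$ is arbitrary, there is a tiling. \qed
\end{proof}

We now translate a game into an ontology. The concept $P^i$ marks the positions of player
$i\in\{1,2\}$. The concept $A^i_a$ says that this player's last letter is $a$, and $T^i_t$ that
the answer is $t$. The concepts $B_q$ and $B'_q$ say that the current and the previous state of
the automaton, respectively, is $q$. For nonempty $I\subseteq\Gamma$, let
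$T^i_I=\bigsqcup_{t\in I}T^i_t$.

\begin{definition}[Ontologies of a game]\label{def:onto}
The $\ALC$ ontology $\Ont_\G$ has one role $R$ and the following axioms, for all $i\in\{1,2\}$,
$a,b\in\Sigma$, $q\in Q$ and nonempty $I,J\subseteq\Gamma$.
\begin{align}
&\top\sqsubseteq P^1\sqcup P^2,\qquad \exists R.P^1\sqsubseteq P^1\label{ax:sides}\\
&P^i\sqsubseteq\exists R.A^i_a,\qquad A^i_a\sqsubseteq P^i,\qquad
 P^i\sqsubseteq T^i_\Gamma\label{ax:play}\\
&B_q\sqsubseteq\forall R.B'_q,\qquad
 B'_q\sqcap(A^1_a\sqcup A^2_b)\sqsubseteq B_{\delta(q,a,b)}\label{ax:run}\\
&B_q\sqcap(T^1_I\sqcup T^2_J)\sqsubseteq P^1\qquad\text{if }I\times J\subseteq\bad(q)
 \label{ax:bad}
\end{align}
The $\ALCH$ ontology $\Ont^+_\G$ extends $\Ont_\G$ with roles $R^i_a$ and the axioms
\begin{equation}\label{ax:roles}
R^i_a\sqsubseteq R,\qquad P^i\sqsubseteq\exists R^i_a.P^i,\qquad
\top\sqsubseteq\forall R^i_a.A^i_a .
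\end{equation}
\end{definition}

The arrow to be tested is $B_{q_0}\arr P^1$. We write $\Dia,\Box$ for the operators of $R$, and
$\Dia^i_a$ for the $\exists$-map of $R^i_a$.

\begin{lemma}[From strategies to countermodels]\label{lem:model}
If $\G$ has a strategy, then $\Ont^+_\G$ has an $\Hex$-model in which $B_{q_0}\not\le P^1$.
\end{lemma}
\begin{proof}
Let $\sigma$ be a strategy and let $\Omega$ be the set of pairs of words of equal length. Let
$L$ consist of all $\xi:\Omega\to\Hex$ such that, for $i=1,2$, the bit $h_i(\xi(u_1,u_2))$
depends only on $u_i$. Since $h_1,h_2$ are homomorphisms, $L$ is a subalgebra of $\Hex^\Omega$
and so belongs to $\Var(\Hex)$. Define
\[
(\Dia\xi)(u,v)=\bigvee_{a,b\in\Sigma}\xi(ua,vb),\qquad
(\Dia^i_a\xi)(u,v)=e_i\wedge\xi(ua,va).
\]

\emph{The operators.} Applying $h_1$ and $h_2$ shows that these operators map $L$ into $L$; here
we use $h_{3-i}(e_i)=0$. The operator $\Dia$ is additive, and
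$(\Box\xi)(u,v)=\bigwedge_{a,b}\xi(ua,vb)$. We claim that the join defining $(\Dia\xi)(u,v)$
equals one of its terms. This is clear if the terms form a chain. Otherwise there are terms
$\xi(ua,vb)\ge e_1$ and $\xi(ua',vb')\ge e_2$. By the definition of $L$, both $h_1$ and $h_2$
then send $\xi(ua,vb')$ to $1$, so this term is $1$. For a pair $(a,b)$ at which the join is
attained, we get
\[
(\Dia\xi\wedge\Box\eta)(u,v)\le(\xi\wedge\eta)(ua,vb)\le(\Dia(\xi\wedge\eta))(u,v).
\]
Thus $\Dia$ is an $\exists$-map. For $\Dia^i_a$, both sides of each law in
Definition~\ref{def:model} take values in $\{0,e_i\}$, so it suffices to compare them after
applying $h_i$. They are then equal, since
$\xi\mapsto h_i((\Dia^i_a\xi)(u,v))=h_i(\xi(ua,va))$ is a homomorphism.

\emph{The concept names.} Their values at $(u_1,u_2)\in\Omega$ are as follows.
\begin{center}
\begin{tabular}{|c|c|l|c|}
\hline
~Name~&~Value~&~Condition&~Value otherwise~\\
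\hline
$P^i$&$e_i$&~always&\\
$A^i_a$&$e_i$&~$u_i$ ends in $a$&$0$\\
$T^i_t$&$e_i$&~$\sigma(u_i)=t$&$0$\\
$B_q$&$\neg e_2$&~$\delta(q_0,u_1,u_2)=q$&$e_1$\\
$B'_q$&$\neg e_2$&~$(u_1,u_2)=(ua,vb)$ with $\delta(q_0,u,v)=q$~&$e_1$\\
\hline
\end{tabular}
\end{center}
These functions belong to $L$. For the last two rows this is because neither $h_1$ nor $h_2$
distinguishes $e_1$ from $\neg e_2$.

\emph{The axioms.} Axioms (\ref{ax:sides}), (\ref{ax:play}) and (\ref{ax:roles}) follow directly
from the table, using $e_1\vee e_2=1$ and $e_i\wedge\neg e_i=0$. Also $B_q=\Box B'_q$. In the
two remaining kinds of axiom, the right-hand side is at least $e_1$. The left-hand side has the
form $y\wedge(x_1\vee x_2)$ with $y\in\{e_1,\neg e_2\}$ and $x_i\in\{0,e_i\}$. This value is at
most $e_1$ unless $y=\neg e_2$, $x_1=e_1$ and $x_2=e_2$. For the second axiom of (\ref{ax:run}),
this case means that the previous state is $q$ and the last letters are $a,b$, so the right-hand
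side is $\neg e_2$ too. For (\ref{ax:bad}), it means that the current state is $q$ and
$(\sigma(u_1),\sigma(u_2))\in I\times J\subseteq\bad(q)$, which is impossible for a strategy.

Finally, $B_{q_0}$ has the value $\neg e_2\not\le e_1$ at the pair of empty words. \qed
\end{proof}

For the converse, we describe the path of player $i$ along a word by the concepts
\[
\tuple{\varepsilon}^iC=C,\qquad\tuple{au}^iC=\exists R.(A^i_a\sqcap\tuple{u}^iC).
\]
The next lemma shows how interaction lets the automaton follow two paths at once.

\begin{lemma}[Pairing]\label{lem:pair}
Let $|u|=|v|$ and let $I,J$ be nonempty with $I\times J\subseteq\bad(\delta(q,u,v))$. Then every
$M$-model of $\Ont_\G$ satisfies
\[
B_q\wedge\bigl(\tuple{u}^1T^1_I\vee\tuple{v}^2T^2_J\bigr)\le P^1 .
\]
\end{lemma}
\begin{proof}
We use induction on the length of the words. For empty words this is (\ref{ax:bad}). For words
$au$ and $bv$, put $x=\tuple{u}^1T^1_I$ and $y=\tuple{v}^2T^2_J$. Then
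\begin{align*}
&B_q\wedge\bigl(\Dia(A^1_a\wedge x)\vee\Dia(A^2_b\wedge y)\bigr)\\
&\quad\le\Box B'_q\wedge\Dia\bigl((A^1_a\vee A^2_b)\wedge(x\vee y)\bigr)
 &&\text{by (\ref{ax:run}) and monotonicity}\\
&\quad\le\Dia\bigl(B'_q\wedge(A^1_a\vee A^2_b)\wedge(x\vee y)\bigr)
 &&\text{by (\ref{eq:emap})}\\
&\quad\le\Dia\bigl(B_{\delta(q,a,b)}\wedge(x\vee y)\bigr)&&\text{by (\ref{ax:run}).}
\end{align*}
By the induction hypothesis and (\ref{ax:sides}), the last term is at most
$\Dia P^1\le P^1$. \qed
\end{proof}

We also need an answer for every word. Classically this follows from (\ref{ax:play}) by
distributivity. We have two substitutes for that argument.

\begin{lemma}[Answers]\label{lem:total}
Let $L$ be an $M$-model of $\Ont^+_\G$, or let $M$ be weakly Boolean and $L$ an $M$-model of
$\Ont_\G$. Then for all words $u,v$,
\begin{equation}\label{eq:total}
\bigvee_{t\in\Gamma}\tuple{u}^1T^1_t\ \vee\ \bigvee_{t\in\Gamma}\tuple{v}^2T^2_t=1 .
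\end{equation}
\end{lemma}
\begin{proof}
In the first case, (\ref{ax:roles}) and (\ref{eq:emap}) give
$\Dia^i_ax\le\Dia^i_a(A^i_a\wedge x)\le\Dia(A^i_a\wedge x)$ for all $x\in L$. We show by
induction on $u$ that $P^i\le\bigvee_t\tuple{u}^iT^i_t$. For the empty word this is part of
(\ref{ax:play}). For the step, (\ref{ax:roles}) and additivity yield
\[
P^i\le\Dia^i_aP^i\le\bigvee_t\Dia^i_a\tuple{u}^iT^i_t\le\bigvee_t\tuple{au}^iT^i_t .
\]
Now (\ref{eq:total}) follows from $P^1\vee P^2=1$.

In the second case, (\ref{ax:play}) gives $\Ont_\G\models P^i\sqsubseteq\exists R.(A^i_a\sqcap P^i)$.
By induction on $u$ we get the set-theoretical entailment
$\Ont_\G\models P^i\sqsubseteq\bigsqcup_t\tuple{u}^iT^i_t$. By (\ref{ax:sides}), the negation of
the concept on the left of (\ref{eq:total}) is therefore set-theoretically unsatisfiable with
respect to $\Ont_\G$. By Lemma~\ref{lem:glivenko}, its value in $L$ is $0$. \qed
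\end{proof}

\begin{lemma}[From countermodels to list strategies]\label{lem:lists}
If $B_{q_0}\not\le P^1$ in a model as in Lemma~\ref{lem:total}, then $\G$ has an $|M|$-list
strategy.
\end{lemma}
\begin{proof}
By (F1), there is a homomorphism $z:L\to N$ with $|N|\le|M|$ and $z(B_{q_0})\not\le z(P^1)$. For
each $i$ and $u$, the map $t\mapsto z(\tuple{u}^iT^i_t)$ takes at most $|M|$ values. Let
$\Lambda_i(u)$ contain one answer $t$ for each value.

Let $|u|=|v|$, $I=\Lambda_1(u)$ and $J=\Lambda_2(v)$. By the choice of $I$ and monotonicity,
$z(\tuple{u}^1T^1_I)\ge z(\tuple{u}^1T^1_t)$ for every $t\in\Gamma$, and likewise for $J$. So
(\ref{eq:total}) gives $z(\tuple{u}^1T^1_I\vee\tuple{v}^2T^2_J)=1$. If
$I\times J\subseteq\bad(\delta(q_0,u,v))$, Lemma~\ref{lem:pair} would then give
$z(B_{q_0})\le z(P^1)$, a contradiction. \qed
\end{proof}

We can now prove the other half of the dichotomy.

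\begin{theorem}\label{thm:undec}
Let $M$ be a finite ortholattice.
\begin{enumerate}
\item If $M$ is not orthomodular, subsumption in $\ALCH(M)$ is undecidable.
\item If $M$ is weakly Boolean and not Boolean, subsumption in $\ALC(M)$ is undecidable, even
with a single role name. In particular this holds for $M=\Hex$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases $M$ is not orthomodular, so $\Var(\Hex)\subseteq\Var(M)$ by (F2). Given a domino
system, compute the game $\G$ of Lemma~\ref{lem:game} with $k=|M|$. Let $\Ont=\Ont^+_\G$ in the
first case and $\Ont=\Ont_\G$ in the second. We show that there is a tiling iff
$\mathscr C_M\tuple{\Ont}$ has no arrow $B_{q_0}\arr P^1$.

\noindent``$\Longrightarrow$''. By Lemma~\ref{lem:game}, $\G$ has a strategy.
Lemma~\ref{lem:model} gives an $\Hex$-model of $\Ont$ with $B_{q_0}\not\le P^1$. This is also an
$M$-model, so Lemma~\ref{lem:models} applies.

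\noindent``$\Longleftarrow$''. By Lemmas~\ref{lem:models} and~\ref{lem:lists}, $\G$ has a
$k$-list strategy. By Lemma~\ref{lem:game}, there is a tiling. \qed
\end{proof}

\section{Conclusion}

We have determined when the propositional laws of $\ALCH$ can be weakened to those of a finite
ortholattice without losing decidability of subsumption. This is possible exactly when the
orthomodular law is kept, and the complexity is then unchanged. In all other cases the
interaction between existential and universal restrictions makes subsumption undecidable, and
deleting that law brings it back to \EXP. For the design of sublogics under
category-theoretical semantics, this means that the laws cannot be assessed one at a time.
Agreement with $\ALC$ on unsatisfiability is no safeguard either, as $\ALC(\Hex)$ shows.

For $\ALC$ itself our classification is not complete. If $M$ is neither orthomodular nor weakly
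Boolean, our proof uses role inclusions in Lemma~\ref{lem:total}, and we do not know whether
they can be avoided.

\end{document}
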